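# Consensus in Multi-agent Bandits with Stochastic Sharable Arm Capacities: Sharp Deterministic Bounds and Constant Expected Rounds with Private Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent bandit model of Xie, Mo, Lian, Wang and Chen, $K$ players may finish exploring $M$ arms with different optimal arm pulling profiles. They must then agree on one optimal profile, using only the public number of players at each arm. The known algorithm is deterministic and takes $M$ rounds. We determine how far this can be improved for unlabelled players. On regular instances (full-support requests, positive means and enough capacity), the best deterministic algorithm takes $L+O(\sqrt L)$ rounds, and no fewer than $L$, where $L=\log_M\binom{M}{\min\{K,\lfloor M/2\rfloor\}}$. This is $(1+o(1))M/\log_2M$ when $K\ge M/2$. On general instances it takes exactly $\lceil\log_M\binom{M+K-1}{K}\rceil$ rounds. With private coins, a constant expected number of rounds suffices, with zero error, for all $M$, all $K$ and all instances. Our algorithm may output a profile that no player holds. Algorithms that must adopt a player's profile need at least $L-\log_M(2K)$ rounds, even with labels and shared coins.

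## 1 Introduction

Algorithms for multi-player multi-armed bandits (MAB) often let each player learn alone and then coordinate the players. Xie et al. [1] follow this plan in a model motivated by ridesharing. Requests arrive at $M$ arms at random, each of $K$ players pulls one arm per round, and the platform publishes how many players pulled each arm. The players aim at an optimal *arm pulling profile*, which gives the number of players each arm should receive.

Exploration cannot break exact ties, so different players may learn different optimal profiles. Xie et al. therefore add a consensus phase, which inspects one arm per round and lasts $M$ rounds. The following example shows the freedom available in this phase.

**Example 1.** Let $M=6$ and $K=3$. The players hold the optimal profiles $(1,1,1,0,0,0)$, $(1,0,0,1,1,0)$ and $(1,1,0,1,0,0)$. Dropping arm 1 or using arm 6 might lose reward. However, the first places at arms 2 to 5 must be equally valuable, so any two of them complete an optimal profile. In particular $(1,0,1,0,1,0)$ is a correct answer, although nobody holds it.

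A profile can take order $M$ bits to describe, while one player conveys only $\log_2M$ bits per round. The players could share the work, but they have no labels, and pieces of different profiles need not add up to $K$. *How many rounds does deterministic consensus need? Can random choices remove the dependence on $M$ and $K$?* We answer both questions for unlabelled players who use only their own profile and the public counts. Let

$$\kappa=\min\{K,\lfloor M/2\rfloor\},\qquad L=\log_M\binom M\kappa,\qquad L^*=\log_M\binom{M+K-1}{K}.$$

Our contributions are as follows.

- On regular instances, defined in Section 3, deterministic consensus needs at least $L$ rounds, and $L+O(\sqrt L)$ suffice. On general instances the optimum is exactly $\lceil L^*\rceil$. The lower bounds hold on inputs where all players already agree (Theorems 1 and 3).
- With private coins, consensus takes $O(1)$ expected rounds on every instance and never errs. The constant is independent of $M$ and $K$ (Theorem 4).
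- If the output must be one of the inputs, then $L-\log_M(2K)$ rounds are necessary, even with labels, shared coins and success probability $1/2$ (Theorem 2).

## 2 Related Work

**Multi-player MAB.** Rosenski et al. [2] separate players by random trials, and Boursier and Perchet [3] use arm pulls to send messages. We use both ideas. Sharable arms are also studied in [4, 5], under other feedback models. The consensus problem considered here comes from [1], whose bound of $M$ rounds is the best we know of.

**Symmetry breaking and agreement.** Alpern and Reyniers [6] study indistinguishable agents who see all populations and want to disperse. Zhang et al. [7] study error exponents for assigning distinct roles over noisy channels. In both, the agents have no private inputs to reconcile. Our outputs satisfy *box validity*, a condition known from Byzantine vector agreement [8]. For the communication cost of the related convex agreement problem, see [9]. That literature has faulty parties and explicit messages, whereas our players are honest and see only a histogram.

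**Borrowed techniques.** Theorem 1 uses the fooling set argument for equality [10]. Theorem 3 uses Tunstall parsing [11], the discrete intermediate value argument from necklace bisection, and folklore letter-by-letter elimination. Our contraction phase combines histogram-based estimation [12] with the iterative shrinking used in approximate agreement [13]. Our survey adapts two-stage group testing [14], with threshold decoding as in Cheraghchi [15].

**Summary of difference.** We prove lower bounds for the consensus problem of [1] and match them. The main new difficulty is in the randomized algorithm. Different tests are answered from different profiles, so there is no single hidden vector to recover, and yet the output must have total exactly $K$.

## 3 Platform Model and Problem Formulation

### 3.1 The platform model

There are $M\ge2$ arms and $K\ge2$ players. An *instance* specifies an integer $d_{\max}$ and, for each arm $m$, a mean reward $\mu_m\in[0,1]$ and the law of a request count $D_m\in\{1,\dots,d_{\max}\}$. A *profile* is a vector $n\in\mathbb Z_{\ge0}^M$ with total $K$. It is *optimal* if it maximizes

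$$U(n)=\sum_m\mu_m\,\mathbb E\min\{n_m,D_m\}.$$

We write $|x|$ for the $\ell_1$ norm and $x^+,x^-$ for the positive and negative parts. Inequalities, minima and maxima of vectors are coordinatewise. The *seats* of an integer vector $x\ge0$ are the pairs $(m,j)$ with $1\le j\le x_m$.

An instance is *regular* if every $D_m$ has full support, every $\mu_m$ is positive, and $K\le Md_{\max}$. Full support is the hypothesis of [1, Lemma 3]. The other two conditions exclude ties among worthless seats.

### 3.2 The consensus problem

Player $k$ receives a profile $n(k)$. All players know $M$ and $K$ and run the same program, without labels. In each round every player pulls an arm and then sees the *load vector*, which counts the players at each arm. The program does not see rewards or requests. This is the information used by [1, Algorithm 4].

An algorithm is *correct* on a class of instances if, whenever all inputs are optimal for an instance in the class, all players output the same optimal profile of that instance. A player who has halted pulls arm 1 until the others halt.

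The *box* is the set of integer vectors $z$ with $\min_kn(k)\le z\le\max_kn(k)$. The next lemma restates the marginal gain analysis of [1].

**Lemma 1.** *If all inputs are optimal, then every profile in the box is optimal. In a regular instance, two optimal profiles differ by at most one in each coordinate.*

The algorithm of [1] relies on the second property. For example, take $M=K=3$, equal means and $D_m\equiv3$. That algorithm compares coordinates modulo $M$, so it does not distinguish the optimal inputs $(3,0,0)$ and $(0,3,0)$. We therefore treat regular and general instances separately.

All proofs are in Appendix A.

## 4 The Deterministic Consensus Problem

### 4.1 Lower bounds

**Theorem 1.** *A deterministic algorithm that is correct on regular instances takes at least $L$ rounds on some input in which all players hold the unique optimum of a regular instance. The same holds for general instances with $L^*$ in place of $L$.*

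Theorem 1 reflects the fact that identical deterministic players all pull the same arm. A similar limit applies to any scheme in which a leader transmits its profile.

**Theorem 2.** *Consider a $T$-round algorithm, possibly with labels and shared coins. Suppose that whenever the inputs are optimal for a regular instance, with probability at least $1/2$ all players output the same profile and it is one of the inputs. Then $T\ge L-\log_M(2K)$.*

### 4.2 Matching algorithms

A nonempty group of players can *announce* a word as follows. Each member has a word over a common set of arms and starts as a survivor. In each round the survivors pull their next letter, and the other members pull the last arm of the set. The lowest occupied arm of the set is the announced letter. Survivors who pulled another arm drop out. Somebody always survives, so the announced word belongs to one member.

On general instances it suffices to announce the index of a profile. On regular instances, parities suffice to check agreement, and residues modulo 3 suffice to decode another player's profile. Algorithm 1 pays for residues only after a disagreement has created two groups, which can then transmit simultaneously.

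**Algorithm 1** (`DetConsensus`; the encodings are specified in Appendix A.4).

1. All players send their parity vectors, one block at a time. If they always pull the same arm, each outputs its input.
2. At the first disagreement, the players on the lowest occupied arm form one group and the rest form another. From now on each group announces through its survivors. Let $x$ and $y$ be the inputs of a final survivor of each group.
3. By bisection, find a set $J$ containing about half of the unchecked coordinates, on which $x$ and $y$ have equal totals.
4. Announce $x\bmod3$ on $J$ and $y\bmod3$ on the other unchecked coordinates. Output $x$ on $J$ and $y$ elsewhere.

**Theorem 3.** *Deterministic consensus is possible in $\lceil L^*\rceil$ rounds on general instances and in $L+O(\sqrt L)$ rounds on regular instances. The implied constant is absolute.*

Theorems 1 and 3 show that for $K\ge M/2$, the optimum on regular instances is $M/\log_2M+O(\sqrt{M/\log M})$.

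## 5 Randomized Consensus Algorithm

In this section the inputs are arbitrary profiles. We design an *attempt* that takes $O(1)$ rounds and either aborts publicly or publishes a profile in the box.

A *step* has a public list of $O(M)$ signals, of which each player sends $O(1)$, possibly none. Arms $1,\dots,M-1$ represent $M-1$ signals at a time, and arm $M$ represents silence. Thus a step takes $O(1)$ rounds and reveals how often each signal was sent.

### 5.1 Contraction Phase

When $K$ is much larger than $M$, we first bring the profiles close together. A *state* $(a,c,E)$ consists of $a$ active players, a center $c\in\mathbb Z^M$ and a radius $E$, with $a,c,E$ public. Each active player holds a working profile that lies in the box and is within $\ell_1$ distance $E$ of $c$. The initial state is $(K,0,K)$.

**Algorithm 2** (`Contract`, with parameter $\eta$). Each active player lets $x$ be its working profile minus $c$. It sends at most one signal in each step.

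1. Send $(m,\pm)$ with probability $x_m^\pm/E$. From the counts $Y_{m,\pm}$ compute
$$\hat x_m=\tfrac Ea(Y_{m,+}-Y_{m,-}),\qquad \hat u_m=\tfrac Ea(Y_{m,+}+Y_{m,-})+\tfrac EM,$$
$$l_m=\lfloor\hat x_m-4\eta\hat u_m\rfloor,\qquad r_m=\lceil\hat x_m+4\eta\hat u_m\rceil.$$
2. Send $m$ with probability $(x_m-l_m)^+/(11E)$. In another step, send $m$ with probability $(r_m-x_m)^+/(11E)$. An arm signalled in both steps is *confirmed*. Reset $l_m=0$ on the other arms.
3. While there are confirmed arms $m,m'$ with $x_m>r_m$ and $x_{m'}<l_{m'}$, move one unit of the working profile from $m$ to $m'$.
4. Become inactive if $|x-l|>600\eta E$. Count the number $a'$ of active players, and abort if $a'<a/2$.

**Lemma 2.** *Let $0<\eta\le1$, $a\ge M/\eta^3$ and $E\ge M/\eta$. Algorithm 2 aborts with probability at most $1/2$. Otherwise it produces a state $(a',c+l,600\eta E)$ with $a'\ge a/2$.*

Lemma 2 does not require every arm to be estimated well. This avoids a union bound over the arms, which would cost a factor depending on $M$.

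### 5.2 Survey Phase

We next give labels to some players. Let $q=\min\{a,M\}$. Each active player sends at most one of $q$ signals, choosing each with probability $1/a$. The players whose signal was sent exactly once form the *committee*, labelled $1,\dots,g$ in the order of their signals. The attempt aborts if $g<q/6$.

A *poll* asks a public list of yes/no questions. Member 1 publishes a fresh uniform shift $\tau$ modulo $g$, and member $i+\tau\pmod g$ answers question $i$. Each question is thus answered by a uniformly random member. We will not need independence between questions.

**Lemma 3.** *Forming the committee succeeds with probability at least $1/6$. A poll of $O(g\log(2M/g))$ questions takes $O(1)$ rounds.*

There are too many seats to poll directly, so we hash them. Fix an integer $E\ge g$, and put $Q=\lceil\log_2(e(1+M/E))\rceil$ and $R=128EQ$. A seat $(m,j)$ has $Q$ *probes* $(m,j,i)$, $1\le i\le Q$. The probes of a vector are those of its seats.

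**Lemma 4.** *There is a map $h:[M]\times[E]\times[Q]\to[R]$ with the following property. If $P\subseteq[R]$ has at most $R/64$ elements, and $h$ sends at least half of the probes of $u\in\{0,\dots,E\}^M$ into $P$, then $|u|<130E$.*

Such a map is fixed in advance for each $M$ and $E$.

**Algorithm 3** (`Survey`). Member $k$ holds an integer vector $x(k)\ge0$ with $|x(k)|\le E$.

1. For each cell of $[R]$, poll whether $h$ sends one of the member's probes there. Let $P$ be the set of cells answered yes. Abort if $P$ has more than $R/64$ elements.
2. Let $u_m$ be the largest $j\in\{0,\dots,E\}$ such that at least half of the probes of $(m,1),\dots,(m,j)$ land in $P$.
3. For each seat of $u$, poll whether the member holds it. Let $z_m$ be the largest $j$ for which $(m,j)$ is answered yes, or $0$ if there is none.

Let $f(m,j)$ be the fraction of members who hold seat $(m,j)$.

**Lemma 5.** *If $g\le E=O(g)$, Algorithm 3 takes $O(1)$ rounds and aborts with probability at most $1/2$. If it does not abort, then $\min_kx(k)\le z\le\max_kx(k)$ and $|z|<130E$. Moreover,*

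$$\mathbb P[z_m<j\mid\text{no abort}]\le6\,(1-f(m,j)).$$

Lemma 5 gives a vector whose coordinates are acceptable, but whose total may be wrong.

### 5.3 Repair Phase

To correct the total by $d$, we must collect $d$ distinct seats from members who hold $d$ seats each. A survey finds the widely held seats, and random sampling finds enough of the others. The next lemma lets us publish the samples.

**Lemma 6.** *Let $1\le d=O(M)$, and let each member select $O(1)$ seats $(m,j)$ with $j\le d$. Let $v_m$ be the largest selected $j$ on arm $m$, or $0$. In $O(1)$ rounds the members can publish an integer vector $v'$ with $0\le v'\le v$ such that $v'=v$ or $|v'|\ge d$.*

**Algorithm 4** (`Repair`). Member $k$ holds an integer vector $y(k)\ge0$ with $|y(k)|=d$.

1. Survey the vectors $y(k)$ with $E=\max\{d,g\}$, obtaining $z$.
2. Each member draws $\lceil40d/g\rceil$ of its seats, independently and uniformly. Publish $v'$ by Lemma 6.
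3. Abort if $|\max\{z,v'\}|<d$. Otherwise reduce $\max\{z,v'\}$ by a fixed rule to an integer vector $w\ge0$ of total $d$.

**Lemma 7.** *If $1\le d=O(g)$, Algorithm 4 takes $O(1)$ rounds and succeeds with probability at least $1/4$. Whenever it succeeds, $0\le w\le\max_ky(k)$ and $|w|=d$.*

### 5.4 Putting Them Together and Regret Analysis

**Algorithm 5** (`RandConsensus`). After any abort, restart from the original inputs.

1. If $K\ge4M$, run `Contract` three times with $\eta=(4M/K)^{1/3}$.
2. Form the committee, and replace $E$ by $\max\{\lceil E\rceil,g\}$. Let $\tilde n(k)$ be the members' working profiles and $c$ the center.
3. Survey the vectors $(\tilde n(k)-c)^+$ and then $(\tilde n(k)-c)^-$, obtaining $z'$ and $z''$. Put $z=c+z'-z''$ and $\delta=K-\sum_mz_m$.
4. If $\delta=0$, output $z$. Otherwise let $s$ be the sign of $\delta$. Each member chooses an integer vector $y(k)$ of total $|\delta|$ with $0\le y(k)\le(s(\tilde n(k)-z))^+$. Run `Repair` and output $z+sw$.

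**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $M,K\ge2$ and all input profiles. Algorithm 5 runs for more than $t$ rounds with probability at most $Ce^{-t/C}$. All players halt in the same round and output the same profile in the box. In particular, it is correct on all instances and takes $O(1)$ expected rounds.*

Theorem 4 lets Algorithm 5 replace the consensus phase in [1, Algorithm 5]. The regret of a round with load vector $n$ is $\max U-U(n)$, and the analysis of [1] charges $MK$ to that phase.

**Corollary 1.** *The expected regret during Algorithm 5 is $O(K)$. For $M,K\ge64$, the smallest worst-case regret of a deterministic consensus phase on regular instances is $\Theta(KL)$.*

Corollary 1 concerns the consensus phase only. The exploration and committing terms of [1] are unchanged.

## 6 Conclusion

For unlabelled players on regular instances with $K\ge M/2$, deterministic algorithms can improve the $M$ rounds of [1] by a factor of $(1+o(1))\log_2M$ and no more. Private coins give constant expected time on all instances, by combining the profiles of many players. The constants in the randomized algorithm are large and its hash map is obtained by the probabilistic method, so we make no claim about practical speed. We have not determined the complexity for deterministic players with labels.

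## References

1. H. Xie, J. Mo, D. Lian, J. Wang, E. Chen. Multi-agent multi-armed bandits with stochastic sharable arm capacities. arXiv:2408.10865, 2024.
2. J. Rosenski, O. Shamir, L. Szlak. Multi-player bandits: a musical chairs approach. ICML, 2016.
3. E. Boursier, V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
4. X. Wang, H. Xie, J. C. S. Lui. Multi-player multi-armed bandits with finite shareable resources arms. IJCAI, 2022.
5. X. Hu, A. Pacchiano. Meet me at the arm: the cooperative multi-armed bandits problem with shareable arms. AISTATS, 2026.
6. S. Alpern, D. J. Reyniers. Spatial dispersion as a dynamic coordination problem. Theory and Decision 53, 2002.
7. R. Zhang, R. Combes, S. Yang. Symmetry breaking over multiway channels. arXiv:2611.09466, 2026.
8. M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741.
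9. M. Dufay, D. Ghinea, A. Paramonov. General convex agreement with near-optimal communication. arXiv:2602.21411, 2026.
10. E. Kushilevitz, N. Nisan. Communication Complexity. Cambridge University Press, 1997.
11. B. P. Tunstall. Synthesis of Noiseless Compression Codes. PhD thesis, Georgia Institute of Technology, 1967.
12. G. Mergen, L. Tong. Type based estimation over multiaccess channels. IEEE Transactions on Signal Processing 54, 2006.
13. D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. Journal of the ACM 33, 1986.
14. A. De Bonis, L. Gąsieniec, U. Vaccaro. Optimal two-stage algorithms for group testing problems. SIAM Journal on Computing 34, 2005.
15. M. Cheraghchi. Noise-resilient group testing: limitations and constructions. FCT, 2009; arXiv:0811.2609.

## A Technical Proofs

### A.1 Proof of Lemma 1

Give seat $(m,j)$, $j\le K$, the value $\nu(m,j)=\mu_m\mathbb P[D_m\ge j]$. Values are nonincreasing in $j$, and $U(n)$ is the total value of the seats of $n$. Let $\lambda$ be the $K$-th largest value. Let $a_m$ and $b_m$ count the seats of arm $m$ with value $>\lambda$ and $\ge\lambda$, respectively. For every profile,

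$$U(n)-\lambda K\le\sum_{m,j}(\nu(m,j)-\lambda)^+,$$

with equality exactly when $a\le n\le b$. Such profiles exist because $|a|\le K\le|b|$, so they are exactly the optimal ones. This proves the first claim.

In a regular instance $\lambda>0$, and the positive values on each arm are strictly decreasing. Hence $b_m-a_m\le1$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal F$ be a family of profiles that are all optimal in one instance of the class, and each of which is the unique optimum of some instance of the class. If all players hold $x\in\mathcal F$, they pull a common arm in every round and output $x$.

Suppose all these runs end within $T$ rounds, where $M^T<|\mathcal F|$. Then two distinct $x,y\in\mathcal F$ produce the same first $T$ arms. Give $x$ to one player and $y$ to the rest. By induction on the round, everybody sees the same first $T$ load vectors as before. So both $x$ and $y$ are output, a contradiction. It remains to construct $\mathcal F$.

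*General instances.* Take all $\binom{M+K-1}{K}$ profiles. All are optimal when the means are equal and $D_m\equiv K$. A profile $n$ is the unique optimum when $D_m\equiv\max\{n_m,1\}$ and $\mu_m=\mathbf 1\{n_m>0\}$.

*Regular instances.* Choose an integer vector $b\ge0$ of total $K-\kappa$ whose coordinates differ by at most one. Let $d_{\max}=\max_mb_m+1$, let each $D_m$ be uniform, and put

$$\mu_m=\frac1{2(d_{\max}-b_m)}\in\Big\{\frac14,\frac12\Big\}.$$

This instance is regular. Each seat $(m,b_m+1)$ has value $1/(2d_{\max})$. Earlier seats have larger values and later seats have smaller values. Thus all profiles in $\mathcal F=\{b+\mathbf 1_S:S\subseteq[M],\ |S|=\kappa\}$ are optimal. Multiplying the means on $S$ by $1+\varepsilon$, for small $\varepsilon>0$, makes $b+\mathbf 1_S$ the unique optimum. ∎

### A.3 Proof of Theorem 2

Draw the inputs independently and uniformly from the regular family $\mathcal F$ of A.2. Fix players $j\ne k$, all coins, and all inputs except $n(k)$. The output of $j$ is then determined by the arms that $k$ pulls, so it takes at most $M^T$ values. Hence $j$ outputs $n(k)$ with probability at most $M^T/|\mathcal F|=M^{T-L}$.

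On success, either player 2 outputs $n(1)$, or player 1 outputs $n(k)$ for some $k\ge2$. A union bound gives $1/2\le KM^{T-L}$. ∎

### A.4 Proof of Theorem 3

On general instances, encode the profiles by words of length $\lceil L^*\rceil$ over the $M$ arms, and announce one.

Now consider regular instances. Note that $L\ge1$. If $M<64$, announce a profile modulo 3 in $O(1)$ rounds. Everyone can decode it by Lemma 1. If $M\ge64$ and $K\le\sqrt M$, then

$$M^{L^*-L}=\prod_{i=0}^{K-1}\frac{M+i}{M-i}\le e^{K^2/(M-K)}\le e^2,$$

so the general algorithm takes $L+O(1)$ rounds. In the remaining case we use Algorithm 1. Here $M\ge64$ and $L\ge\lfloor\sqrt M\rfloor/2$, so $\log M=O(\sqrt L)$.

*Costs.* Put $\alpha=\min\{K/M,1/2\}$ and $\theta=\alpha/(1-\alpha)\le1$. A binary string $w$ of length $i$ has cost

$$\gamma(w)=\log_M\big[(1+\theta)^i\theta^{-|w|}\big].$$

Thus $M^{-\gamma(w)}$ is its probability under independent Bernoulli$(\alpha)$ bits. Costs are additive, and one bit costs at most 1. Since $\kappa$ is a mode of $\mathrm{Bin}(M,\alpha)$, it has probability at least $1/(M+1)$. Also $\theta^K=\theta^\kappa$. Therefore

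$$B:=\log_M\big[(1+\theta)^M\theta^{-K}\big]\le L+2.$$

*Scanning.* Let $r=\lceil\sqrt L\rceil$. A player's next block consists of its next parities, read until their cost reaches $r$ or the coordinates run out. The possible blocks form a prefix-free set, and each has probability at least $M^{-(r+1)}$. So there are at most $M^{r+1}$ of them, and a block can be encoded by $r+1$ pulls.

If everybody sends the same block, then by Lemma 1 everybody agrees on its coordinates, and these become checked. Let $w$ be the checked parity prefix when scanning ends. Every block before the last is part of $w$ and costs at least $r$. Since $\gamma(w)\le B$, scanning takes at most

$$(\gamma(w)/r+1)(r+1)\le\gamma(w)+O(\sqrt L)$$

rounds. If there was no disagreement, we are done.

Otherwise $M'$ coordinates remain, and every input has the same total $K'\le K-|w|$ on them. Hence

$$B':=\log_M\big[(1+\theta)^{M'}\theta^{-K'}\big]\le B-\gamma(w).$$

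Give the two groups disjoint sets of $\lfloor M/2\rfloor\ge M^{4/5}$ arms. Eliminations persist from one announcement to the next, so all announcements are consistent with the inputs $x,y$ of the final survivors.

*Bisection.* Number the remaining coordinates $1,\dots,M'$, and let $p=\lfloor M'/2\rfloor$. Start from $J_0=\{1,\dots,p\}$. Alternately add a coordinate on the right and delete one on the left, ending at $J_{M'}=\{p+1,\dots,M'\}$. Put

$$\phi(i)=\sum_{m\in J_i}(x_m-y_m).$$

Then $\phi(M')=-\phi(0)$, and consecutive values differ by at most one. Bisection therefore finds a zero in $O(\log M)$ evaluations. An evaluation takes $O(1)$ rounds: each group announces its total on $J_i$ modulo $2M+1$. Every player recovers both totals, since they are within $M$ of its own.

Let $J$ be the set found, let $K_1$ be the common total on $J$, and put $K_2=K'-K_1$.

*Merging.* Both $J$ and its complement among the remaining coordinates have size at most $M'/2+1$. The residues that group $i$ must send sum to at most $K_i$. The number of possible messages is therefore at most

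$$\theta^{-K_i}(1+\theta+\theta^2)^{M'/2+1}.$$

For $0\le\theta\le1$, Taylor's theorem gives

$$(1+\theta)^{1.6}\ge1+1.6\theta+0.48\theta^2-0.064\theta^3\ge1+\theta+\theta^2.$$

So there are at most $M^{\ell_i}$ messages, where

$$\ell_i=0.8\,M'\log_M(1+\theta)+K_i\log_M(1/\theta)+1.$$

By symmetry assume $\ell_1\ge\ell_2$. Both groups announce simultaneously for $\lceil5\ell_2/4\rceil$ rounds, which gives each at least $M^{\ell_2}$ possible words. Group 1 then uses all arms for $\lceil\ell_1-\ell_2\rceil$ rounds, while everyone except its survivors pulls arm $M$. This carries both messages in at most

$$\ell_1+\ell_2/4+2\le B'+4$$

rounds. Everyone decodes the residues by Lemma 1. The output lies in the box, and it has total $K$ by the choice of $J$. The total time is at most $\gamma(w)+B'+O(\sqrt L)\le L+O(\sqrt L)$. ∎

### A.5 Proof of Lemma 2

*The steps are well defined.* At most $a$ signals are sent in line 1, so $|\hat x|\le E$ and $|\hat u|\le2E$. Since $M\le\eta E$, before the reset we have

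$$|l|,|r|\le10E,\qquad\sum_m(r_m-l_m)\le18\eta E.$$

Thus the probabilities in each step of line 2 sum to at most one.

*Working profiles stay in the box.* On a confirmed arm, some working profile exceeded $c_m+l_m$ and some working profile was below $c_m+r_m$. A decreased coordinate stays at least $c_m+r_m$, and an increased coordinate stays at most $c_m+l_m$. So line 3 preserves membership in the box, and it also preserves the total. It terminates because each move reduces the distance to the intervals $[l_m,r_m]$.

*Each arm is likely to be confirmed.* Let $\bar x_m$ and $w_m$ be the initial averages of $x_m$ and $|x_m|$ over the active players. Put $u_m=w_m+E/M$. Then $\sum_mw_m\le E$ and $\sum_mu_m\le2E$. The estimators $\hat x_m$ and $\hat u_m$ have means $\bar x_m$ and $u_m$, and each has variance at most

$$Ew_m/a\le\eta^3(E/M)w_m\le\eta^3u_m^2.$$

By Chebyshev's inequality, except with probability $\eta+4\eta^3\le5\eta$, we have $|\hat x_m-\bar x_m|\le\eta u_m$ and $\hat u_m\ge u_m/2$. In that case $\bar x_m-l_m$ and $r_m-\bar x_m$ are both at least $\eta u_m\ge\eta E/M$.

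In each step of line 2, the players' probabilities of sending $m$ then sum to at least $a\eta/(11M)\ge1/(11\eta^2)$. The players act independently, so nobody sends $m$ with probability at most $e^{-1/(11\eta^2)}\le11\eta$. Altogether, $m$ is unconfirmed with probability at most $27\eta$.

*The new radius.* Let $W_k$ be the sum of $|x_m|$ over unconfirmed arms for player $k$, and let $W$ be its average over the active players. Then $\mathbb EW\le27\eta E$.

After the reset, the number $\sigma=\sum_m(x_m-l_m)$ is the same for all active players, and line 3 does not change it. Evaluating it at $\bar x$ gives

$$|\sigma|\le W+|\hat x-\bar x|+18\eta E.$$

The variance bound gives $\mathbb E|\hat x-\bar x|\le2\eta E$, so $\mathbb E|\sigma|\le47\eta E$.

After line 3, either $x_m\le r_m$ on all confirmed arms, or $x_m\ge l_m$ on all confirmed arms. Hence one of $(x-l)^+$ and $(x-l)^-$ has norm at most $18\eta E+W_k$. Their norms differ by $|\sigma|$, so

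$$|x-l|\le36\eta E+2W_k+|\sigma|.$$

The average of the right side has expectation at most $137\eta E$. By Markov's inequality, the expected fraction of players who become inactive is less than $1/4$. A second application shows that more than half become inactive with probability at most $1/2$. ∎

### A.6 Proof of Lemma 3

Each signal is sent exactly once with probability $(1-1/a)^{a-1}\ge1/e$, read as 1 when $a=1$. Since $g\le q$,

$$q/e\le\mathbb Eg\le q/6+q\,\mathbb P[g\ge q/6].$$

This gives the first claim.

For the second, publishing $\tau$ takes one step. Give each member $\lceil2M/g\rceil$ signals of its own, which is at most $3M$ in total. One step then carries $\Omega(\log(2M/g))$ bits from every member, and each member has $O(\log(2M/g))$ questions to answer. ∎

### A.7 Proof of Lemma 4

Choose $h$ uniformly at random. Fix $P$ with at most $R/64$ elements, and fix $u$ with $|u|=t\ge130E$. At least half of the $tQ$ probes land in $P$ with probability at most $2^{tQ}64^{-tQ/2}=4^{-tQ}$. The number of vectors $u$ of total $t$ is at most

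$$\binom{M+t-1}{t}\le\big(e(1+M/t)\big)^t\le2^{tQ}.$$

A union bound over $P$, $t$ and $u$ bounds the failure probability by

$$2^R\sum_{t\ge130E}2^{-tQ}\le2^{1-2EQ}<1.\qquad∎$$

### A.8 Proof of Lemma 5

Each member's probes reach at most $EQ=R/128$ cells. So $P$ has expected size at most $R/128$, and the abort probability is at most $1/2$.

Without an abort, at least half of the probes of $u$ land in $P$, because this holds arm by arm. Lemma 4 gives $|z|\le|u|<130E$. Both polls have $O(g\log(2M/g))$ questions, so they take $O(1)$ rounds.

Fix a seat $(m,j)$ with $j\le E$; for $j>E$ the probability bound is trivial. A member holding this seat also holds $(m,1),\dots,(m,j)$. Each of their $jQ$ probes therefore lands outside $P$ with probability at most $1-f(m,j)$. If $u_m<j$, more than half of them land outside $P$. By Markov's inequality this has probability at most $2(1-f(m,j))$.

If $u_m\ge j$, the second poll uses a fresh shift, and it answers no for $(m,j)$ with probability $1-f(m,j)$. Thus

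$$\mathbb P[\text{no abort and }z_m<j]\le3(1-f(m,j)).$$

Dividing by the probability of no abort gives the stated bound.

A seat held by every member passes both polls for all shifts, so $z\ge\min_kx(k)$. A seat answered yes is held by some member, so $z\le\max_kx(k)$. ∎

### A.9 Proof of Lemma 6

A seat $(m,j)$ has *level* $i$ if $2^{i-1}\le j<2^i$. Only levels with $2^{i-1}\le d$ occur. For level $i$, divide the arms into $\lceil M/i^2\rceil$ blocks of at most $i^2$ arms.

In the first step, the members send the pair (level, block) for each selected seat. The number of possible signals is at most $2M+\log_2d+1=O(M)$.

At level $i$, keep the first $\lceil d/2^{i-1}\rceil$ signalled blocks, or all of them if there are fewer. In the second step, the members send the pair (level, arm) for each selected seat whose block was kept. The number of possible signals is at most

$$\sum_ii^2\lceil d/2^{i-1}\rceil\le2d\sum_ii^22^{1-i}=O(M).$$

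Let $v'_m$ be the largest $2^{i-1}$ for which $(i,m)$ was sent, or $0$. Then $v'\le v$, and we stop if $|v'|\ge d$.

Otherwise no level filled its quota, since each kept block of level $i$ contains an arm with $v'_m\ge2^{i-1}$. So every signalled block was kept, and $v\le2v'$. In a third step, use the fewer than $2d$ seats of $2v'$ as signals, and send every selected seat. This publishes $v$ itself. ∎

### A.10 Proof of Lemma 7

The round bound and $w\le\max_ky(k)$ follow from Lemmas 5 and 6. Condition on the survey not aborting, which has probability at least $1/2$.

Call a seat *found* if it is a seat of $z$ or is drawn in line 2. If at least $d$ seats are found, then $|\max\{z,v\}|\ge d$. By Lemma 6, line 3 then succeeds. We show that this happens with probability at least $1/2$.

We have $\sum_sf(s)=d$, where $s$ ranges over seats. A seat $s$ is held by $gf(s)$ members, so it is never drawn with probability at most $e^{-40f(s)}$. Call $s$ *common* if $f(s)\ge1/10$, and *rare* otherwise. Put

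$$D=\sum_{s\text{ common}}(1-f(s)),\qquad F=\sum_{s\text{ rare}}f(s).$$

The number of common seats is exactly $d-F+D$.

The draws are independent of the survey. A common seat is therefore missed with probability at most

$$6(1-f(s))e^{-4}\le(1-f(s))/8.$$

By Markov's inequality, more than $D$ common seats are missed with probability at most $1/8$. If $D=0$, none is missed.

Let $Y$ count the distinct rare seats drawn. By concavity, $1-e^{-40f}\ge9f$ for $0\le f\le1/10$, so $\mathbb EY\ge9F$. A draw that hits two different seats with probabilities $p$ and $p'$ misses both with probability $1-p-p'\le(1-p)(1-p')$. The draws are independent, so the indicators in $Y$ have nonpositive covariances, and $\operatorname{Var}Y\le\mathbb EY$. If $F\ge1$, Chebyshev's inequality gives

$$\mathbb P[Y<F]\le\frac{\mathbb EY}{(8\,\mathbb EY/9)^2}\le\frac9{64}.$$

If $F<1$, then $Y>F-1$ always holds.

So with probability at least $1-1/8-9/64>1/2$, the number of found seats exceeds

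$$(d-F+D)-D+(F-1)=d-1.$$

Being an integer, it is at least $d$. ∎

### A.11 Proof of Theorem 4

*Rounds per attempt.* Let $N=\min\{K,M\}$. Suppose first that $K\ge4M$. Before each of the three contractions,

$$a\ge K/4=M/\eta^3,\qquad E\ge\eta^2K\ge M/\eta,$$

so Lemma 2 applies. After them, $a\ge K/8\ge M/2$ and $E=4\cdot600^3M$. If $K<4M$, then $a=K$ and $E=K\le4N$.

In both cases a successful committee has $g\ge N/12$, so $E=O(g)$ with an absolute constant. Lemma 5 applies to both surveys and gives $|\delta|\le E+|z'|+|z''|\le261E$. The vectors $y(k)$ exist because the coordinates of $s(\tilde n(k)-z)$ sum to $|\delta|$. Thus Lemma 7 applies, and an attempt takes $O(1)$ rounds.

*Correctness.* Fix an arm $m$, and let $\alpha$ and $\beta$ be the least and greatest values of $\tilde n_m(k)-c_m$ on the committee. Lemma 5 gives three cases.

- If $\alpha\ge0$, then $z''_m=0$ and $z'_m\in[\alpha,\beta]$.
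- If $\beta\le0$, then $z'_m=0$ and $-z''_m\in[\alpha,\beta]$.
- Otherwise $0\le z'_m\le\beta$ and $0\le z''_m\le-\alpha$.

In each case $z'_m-z''_m\in[\alpha,\beta]$, so $z$ lies in the box.

By Lemma 7, each coordinate of $z+sw$ lies between $z_m$ and some $\tilde n_m(k)$, and the total is $K$. The output is therefore a profile in the box. It is optimal whenever the inputs are, by Lemma 1. The output and all abort decisions are functions of the public load vectors, so the players halt together and agree.

*Number of attempts.* The contractions, the committee, the two surveys and the repair succeed with conditional probabilities at least $1/8$, $1/6$, $1/4$ and $1/4$. Each attempt thus succeeds with probability at least $1/768$. Attempts use fresh coins, which gives the geometric tail. ∎

### A.12 Proof of Corollary 1

A round has regret at most $K$, so both upper bounds follow from Theorems 3 and 4.

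For the lower bound, take the regular instance and unanimous input from A.2 on which the algorithm runs for at least $L$ rounds. All means are at least $1/4$. The requests are uniform, so $\mathbb E\min\{n_m,D_m\}\ge n_m/2$ whenever $n_m\le d_{\max}$. Hence $\max U\ge K/8$.

In each round all players pull one arm, which earns at most $d_{\max}\le K/M+2$. For $M,K\ge64$, each round therefore has regret at least $K/8-K/M-2\ge K/16$. ∎
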